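# Potential Shaping is a Short Route to the RLDP Control Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Latent Dynamics Prediction (RLDP) learns state features from a next-state prediction loss and an orthogonality penalty. Jajoo et al. (2026) prove that when this objective is small, the policy obtained from the latent model is nearly optimal in the true environment. Their proof passes through a conditional Bellman residual. We show that this intermediate quantity can be removed. After the reward is shaped with the learned value function, the return gap is the actor error plus one inner product over offline transitions, which the training loss bounds directly. The resulting proof takes three displayed formulas, uses no auxiliary lemma, and gives the original bound with the same assumptions and constants. It also shows that the singular denominator in that bound and the boundedness of the features are unnecessary.

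## 1 Introduction

An agent for zero-shot reinforcement learning (RL) must choose its state features before it sees a reward. RLDP (Jajoo et al., 2026) chooses them by predicting the next latent state while keeping the feature second moment near the identity. The main theoretical result of that work, its Lemma 4.1, converts this reward-free loss into a guarantee on downstream return.

The only proof we know is the original one. It defines a Bellman residual by averaging over next states, and invokes a telescoping inequality involving the mean residual of each of two policies. The training loss, however, is measured on individual transitions. The residual must therefore be bounded by a conditional prediction error, and the averaging must then be undone with Jensen's inequality. This suggests the following question:

<p align="center"><i>Can the return gap be read directly from the transitions on which RLDP is trained?</i></p>

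It can, if we subtract the two policies at the start. Their difference is a signed weight on offline transitions, and this weight does not see potential shaping. Shaping with the learned value function then leaves one Lipschitz function evaluated at two points: the observed next feature and the predicted one.

We make three contributions. 1. We give a short, self-contained proof of the one-step control bound at full strength. 2. We use it to remove the singular denominator and to allow unbounded features. 3. We recover the multi-step extension with a smaller coverage coefficient.

## 2 Related Work

**Bellman residual bounds** relate the loss of a greedy policy to the inconsistency of its value function. The closest work is the proof in Jajoo et al. (2026, Appendix A.1). For an exactly greedy actor, its telescoping step is Theorem 2 of Xie & Jiang (2020), who also point out that telescoping expresses the flow equation for occupancies. Both papers change measure with Cauchy–Schwarz, as we do. The idea of using the orthogonality penalty to bound linear readouts is due to Jajoo et al.

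**Potential shaping** adds $\gamma V(s')-V(s)$ to the reward without affecting comparisons between policies (Ng et al., 1999). In geometric terms, shaping rewards are normal to the set of occupancy measures (see Schlaginhaufen & Kamgarpour, 2023). A related change of reward appears in the error analysis of Touati & Ollivier (2021). This cancellation is classical, and we verify the instance we need.

**Value bounds for learned models** commonly multiply a model error by a Lipschitz constant (Asadi et al., 2018; Gelada et al., 2019) or by the size of a linear readout (Fujimoto et al., 2025). Our argument shares this principle with the original proof. It does not rely on any theorem from the works above.

## 3 Preliminaries

We use the setting of Jajoo et al. (2026). A Markov decision process has transition kernel $P$, initial distribution $\nu$, discount $\gamma\in(0,1)$, and a reward with $|r|\le R_{\max}$. The return and normalized occupancy of a policy are
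$$
J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_{t+1}),
\qquad
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi\big((s_t,a_t)\in\cdot\,\big).
$$
We compare an optimal policy $\pi^\star$ with a learned policy $\hat\pi$. Offline transitions have law $\rho(ds,da,ds')=\rho_{SA}(ds,da)P(ds'\mid s,a)$, with state marginal $\mu$.

**The one-step RLDP objective** trains an encoder $\phi$, taking values on the sphere of radius $\sqrt d$ in $\mathbb R^d$, together with a latent predictor $f$. Write $\Sigma=\mathbb E_\mu[\phi\phi^\top]$. With the target encoder equal to $\phi$, the losses are
$$
\mathcal L_d=\mathbb E_\rho\|f(\phi(s),a)-\phi(s')\|^2,
\qquad
\mathcal L=\mathcal L_d+\lambda\|\Sigma-I\|_F^2,\qquad\lambda>0.
$$
Our $\mathcal L$ is denoted $\mathcal L_{RLDP,1}$ in the original paper.

**The assumptions** are those of its Appendix A.1.

- **(A1) Linear readouts.** The reward is $r=u^\top\phi$. The learned values are $Q(s,a)=w_a^\top\phi(s)$ and $V(s)=\max_aQ(s,a)$. We have $\|u^\top\phi\|_{L^2(\mu)}\le R_{\max}$ and $\|w_a^\top\phi\|_{L^2(\mu)}\le R_{\max}/(1-\gamma)$ for all $a$.
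- **(A2) Latent Bellman equation.** For $\rho_{SA}$-almost every $(s,a)$,
$$
Q(s,a)=F\big(f(\phi(s),a)\big),\qquad\text{where}\quad F(x):=\max_b\,(u+\gamma w_b)^\top x .
$$
- **(A3) Approximate greediness.** The actions taken by $\hat\pi$ satisfy $V(s)-Q(s,a)\le\varepsilon_{\rm act}$.
- **(A4) Coverage.** The occupancies of $\pi^\star$ and $\hat\pi$ have densities $q^\star$ and $\hat q$ with respect to $\rho_{SA}$, and $D:=\|q^\star-\hat q\|_{L^2(\rho_{SA})}<\infty$.

## 4 Method

### 4.1 Comparing Policies with a Shaped Reward

The function $F$ plays two roles. At the predicted next feature, it equals $Q(s,a)$ by (A2). At the observed next feature, it equals $r(s')+\gamma V(s')$ by (A1). The reward shaped by $V$ is therefore a difference of two values of $F$, plus the term $Q(s,a)-V(s)$. The prediction loss controls the first part and greediness controls the second. The orthogonality penalty is needed only to bound the slope of $F$.

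**What does this give for control?** It gives exactly the bound of Jajoo et al.

**Lemma 4.1** (One-step RLDP control bound; Jajoo et al., 2026). *Under (A1)–(A4), if $\mathcal L<\lambda$, then*
$$
\boxed{\;J(\pi^\star)-J(\hat\pi)\le
\frac{D\,R_{\max}}{(1-\gamma)^2}\sqrt{\frac{\mathcal L}{1-\sqrt{\mathcal L/\lambda}}}
+\frac{\varepsilon_{\rm act}}{1-\gamma}.\;}\tag{1}
$$

The complete proof is in Appendix A.1.

### 4.2 Sharpening the Guarantee

The right side of (1) diverges as $\mathcal L$ approaches $\lambda$. This happens because the whole loss is charged twice, once to prediction and once to orthogonality. Charging it once removes the divergence.

**Corollary 4.2.** *Under (A1)–(A4), if $\mathcal L<\lambda$, then*
$$
J(\pi^\star)-J(\hat\pi)\le
\frac{D\,R_{\max}}{(1-\gamma)^2}\sqrt{\mathcal L\Big(1+\sqrt{\mathcal L/\lambda}\Big)}
+\frac{\varepsilon_{\rm act}}{1-\gamma}.\tag{2}
$$
*Both (1) and (2) remain true if $\phi$ is unnormalized and unbounded.*

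Since $1+x\le 1/(1-x)$ on $[0,1)$, bound (2) implies (1), and its square root is at most $\sqrt{2\mathcal L}$. Appendix A.2 proves the corollary, and Appendix A.3 treats longer prediction horizons.

## 5 What Matters in the Proof?

**Steps removed:** We never form the conditional Bellman residual. This removes the performance-difference inequality stated in terms of it, its bound by a conditional prediction error, and the Jensen step. The reward and value readouts enter only through $u+\gamma w_b$, so one estimate replaces two, and that estimate needs no eigenvalues or operator norms.

**Steps retained:** The original proof is already elementary, and both proofs use the flow of occupancies, a Lipschitz estimate and Cauchy–Schwarz. We need the flow only for the *difference* of two occupancies, where it amounts to shifting a summation index.

**Why subtract first?** Telescoping along a single policy requires $\gamma^t\,\mathbb E_\pi V(s_t)\to0$. This holds for the normalized features of the original paper, but it can fail under (A1)–(A4) alone, as an example in Appendix A.2 shows. Our argument does not use this limit, so it extends to unbounded features.

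## 6 Conclusion

The RLDP control bound follows from shaping the reward with the learned value function and integrating against the difference of two occupancies. The orthogonality term bounds the slope of one function, and the prediction term bounds the distance between its two arguments. This view shortens the proof and yields a sharper bound under weaker conditions on the encoder.

## A Appendix

### A.1 Proof of Lemma 4.1

Set $M=R_{\max}/(1-\gamma)$, $K=\sup_b\|u+\gamma w_b\|$, and $\eta=\|\Sigma-I\|_F\le\sqrt{\mathcal L/\lambda}<1$. For $v=u+\gamma w_b$, (A1) gives $\|v^\top\phi\|_{L^2(\mu)}\le R_{\max}+\gamma M=M$. By Cauchy–Schwarz,
$$
\|v\|^2=\|v^\top\phi\|_{L^2(\mu)}^2+\langle I-\Sigma,\,vv^\top\rangle_F\le M^2+\eta\|v\|^2 .\tag{3}
$$
Hence $K^2\le M^2/(1-\eta)$, and in particular $Q$ and $V$ are bounded. As a maximum of $K$-Lipschitz functions, $F$ is $K$-Lipschitz.

Let $\delta=q^\star-\hat q$. Both policies start from $\nu$, so the $t=0$ term of the following sum vanishes, and shifting the index gives
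$$
\mathbb E_\rho[\delta\,V(s)]
=(1-\gamma)\sum_{t\ge0}\gamma^t\big(\mathbb E_{\pi^\star}V(s_t)-\mathbb E_{\hat\pi}V(s_t)\big)
=\gamma\,\mathbb E_\rho[\delta\,V(s')].\tag{4}
$$
By the definition of the occupancies, $(1-\gamma)(J(\pi^\star)-J(\hat\pi))=\mathbb E_\rho[\delta\,r(s')]$. Using (4), and then (A1) and (A2), we obtain
$$
\begin{aligned}
(1-\gamma)\big(J(\pi^\star)-J(\hat\pi)\big)
&=\mathbb E_\rho\big[\delta\,\big(r(s')+\gamma V(s')-V(s)\big)\big]\\
&=\mathbb E_\rho\big[\delta\,\big(F(\phi(s'))-F(f(\phi(s),a))\big)\big]
+\mathbb E_\rho\big[(\hat q-q^\star)\big(V(s)-Q(s,a)\big)\big]\\
&\le DK\sqrt{\mathcal L_d}+\varepsilon_{\rm act}.
\end{aligned}\tag{5}
$$
In the last line, the first term is bounded by Cauchy–Schwarz and the Lipschitz property of $F$. The second is bounded by (A3) and $q^\star(V-Q)\ge0$. Substituting $\mathcal L_d\le\mathcal L$ and $K^2\le M^2/(1-\sqrt{\mathcal L/\lambda})$ gives (1). ∎

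### A.2 Proof of Corollary 4.2

**The sharper constant.** Since $\mathcal L<\lambda$, we have $\mathcal L_d=\mathcal L-\lambda\eta^2\le(1-\eta^2)\mathcal L$. Together with $(1-\eta)K^2\le M^2$, this gives
$$
K^2\mathcal L_d\le(1+\eta)M^2\mathcal L\le\big(1+\sqrt{\mathcal L/\lambda}\big)M^2\mathcal L .
$$
Inserting this in (5) proves (2).

**Unbounded features.** Boundedness was used only to justify (4) and the integrability of the terms in (5). Estimate (3) still gives $\sup_b\|w_b\|\le(K+\|u\|)/\gamma<\infty$. Since $\mathbb E_\mu\|\phi\|^2=\operatorname{tr}\Sigma<\infty$, both $Q(s,a)$ and $V(s)$ lie in $L^2(\rho)$. So does $V(s')$, because $r$ is bounded and
$$
|r(s')+\gamma V(s')-Q(s,a)|\le K\|\phi(s')-f(\phi(s),a)\|\qquad\rho\text{-almost everywhere}.
$$
Identity (4) holds for every bounded function of the state, and hence for $V$ clipped to $[-n,n]$. As $\delta\in L^2(\rho)$, dominated convergence gives $\mathbb E_\rho[\delta V(s)]=\gamma\,\mathbb E_\rho[\delta V(s')]$. Then (5) holds unchanged. ∎

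**An example.** Take one action, states $0,1,2,\dots$, transitions $s\mapsto s+1$, initial state $0$, and $\mu(s)\propto\gamma^{3s}$. Let $d=1$ and $\phi(s)=c\gamma^{-s}$, with $c>0$ chosen so that $\Sigma=1$. Set $u=0$, $w=1$, $R_{\max}=1$, and $f(x,a)=x/\gamma$. Then (A1)–(A4) hold with $\mathcal L=0$, but $\gamma^tV(s_t)=c$ for every $t$. The boundary term in single-policy telescoping therefore does not vanish.

### A.3 Multi-step Control Extension

We use the definitions in Appendix A.1 of Jajoo et al. (2026). Let $\rho_H$ be the offline law of length-$H$ trajectories, and unroll the model by $h_0=\phi(s_0)$ and $h_{t+1}=f(h_t,a_t)$. Define $A_H=\sum_{t=1}^H\gamma^{2(t-1)}$ and
$$
\mathcal L_H=\mathbb E_{\rho_H}\sum_{t=1}^H\|h_t-\phi(s_t)\|^2+\lambda\|\Sigma-I\|_F^2,
\qquad
\hat J_H(\pi)=\mathbb E_\pi\sum_{t=1}^H\gamma^{t-1}u^\top h_t .
$$
Assume that $r=u^\top\phi$, that $|r|\le R_{\max}$, and that $\mathcal L_H<\lambda$. Assume also that the trajectory law of each policy considered has a density $p_\pi\le C_\pi<\infty$ with respect to $\rho_H$.

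Let $Z=\sum_{t=1}^H\gamma^{t-1}u^\top(\phi(s_t)-h_t)$. Cauchy–Schwarz, together with (3) applied to $v=u$ with $R_{\max}$ in place of $M$, gives
$$
\|Z\|_{L^2(\rho_H)}\le B:=R_{\max}\sqrt{\frac{A_H\,\mathcal L_H}{1-\sqrt{\mathcal L_H/\lambda}}}.
$$
The difference $J(\pi)-\hat J_H(\pi)$ equals $\mathbb E_{\rho_H}[p_\pi Z]$ plus a reward tail of absolute value at most $T:=R_{\max}\gamma^H/(1-\gamma)$. Since $\mathbb E_{\rho_H}p_\pi^2\le C_\pi$, we recover the original evaluation bound $|J(\pi)-\hat J_H(\pi)|\le B\sqrt{C_\pi}+T$.

For control, suppose that $\hat J_H(\hat\pi)\ge\hat J_H(\pi)-\varepsilon_{\rm plan}$. We again subtract before estimating. Using $(p_\pi-p_{\hat\pi})^2\le p_\pi^2+p_{\hat\pi}^2$, we obtain
$$
\boxed{\;J(\pi)-J(\hat\pi)\le\mathbb E_{\rho_H}\big[(p_\pi-p_{\hat\pi})Z\big]+2T+\varepsilon_{\rm plan}
\le B\sqrt{C_\pi+C_{\hat\pi}}+2T+\varepsilon_{\rm plan}.\;}
$$
Taking $\pi$ to be the best policy in the candidate class gives the multi-step bound of Jajoo et al., with $\sqrt{C_\pi+C_{\hat\pi}}$ in place of the larger $\sqrt{C_\pi}+\sqrt{C_{\hat\pi}}$. ∎
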